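\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\nabla}
\newcommand{\conv}{\mathrm{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{Failure of the Gradient Method with Every Armijo-Wolfe Line Search on a Nonsmooth Strongly Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asl and Overton showed that the gradient method with an Armijo-Wolfe line search can fail regardless of the starting point. Their function is unbounded below, and their Armijo parameter must not be too small. We remove both restrictions. On an explicit maximum of four strongly convex quadratics on $\R^n$, $n\ge2$, the iterates converge to a non-optimal point for all parameters $0<c_1<c_2<1$, all acceptable steps, and all starting points where the gradient exists. As in their work, acceptable steps must end at points of differentiability. For the bracketing line search with $c_1\le0.24$, even the rejected trial points stay at distance at least $\gamma\min(1,\|x_0-x^*\|)$ from the minimizer $x^*$, with $\gamma>0$ independent of $x_0$. For $n\ge3$ and $c_1$ bounded away from zero, we give examples that are stable under perturbation of the function. Among maxima of smooth functions with distinct nonzero active gradients, four active pieces are necessary, and so is the Wolfe condition. In the same class, barring ties among inner products, a sharp minimizer is unreachable for all parameters close to one exactly when an associated polytope is monostable.
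\end{abstract}

\section{Introduction}\label{sec:intro}

Line search methods designed for smooth functions are often applied to nonsmooth ones, and it is well known that they may then stall. The usual counterexamples exhibit a bad starting point, or an open set of them. They leave open the possibility that the minimizer would be found from a better starting point, with better parameters, or with a better line search. We ask whether a single convex function with a minimizer can rule out all three remedies.

Classical examples of the failure of steepest descent appear in \cite{WOL75} and \cite[vol.~1, p.~363]{HULM}. The closest earlier work is that of Asl and Overton \cite{AO20}, who studied steps satisfying the conditions of Armijo \cite{ARM66} and Wolfe \cite{WOL69} on the function $a|x^{(1)}|+\sum_{i=2}^n x^{(i)}$, with $a\ge\sqrt{n-1}$. They proved that if the Armijo parameter satisfies $c_1(a^2+n-1)>n-1$, then the gradient method converges to a non-optimal point from every point of differentiability. Their function has no minimizer, and the truncation that makes it bounded below in \cite[Section~5]{AO20} depends on the starting point. Moreover, when $c_1$ is small enough, suitable steps succeed from every starting point.

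The same unbounded function was later used to analyze memoryless BFGS \cite{AO21,AO26}. Xie \cite{XIE26} recently constructed coercive convex functions on which full BFGS fails from specially chosen starting points. We know of no earlier convex function with a minimizer on which every Armijo-Wolfe run of the gradient method fails, even for a single pair of parameters. Indeed, we will see that the simplest candidates always admit a convergent run.

Our main example, in which $u=x^{(1)}$, $v=x^{(2)}$ and $n\ge2$, is
\begin{equation}\label{Fdef}
F(x)=\max\{\,2u-7v,\;-2u-2v,\;u,\;-u\,\}+\tfrac12\|x\|^2 .
\end{equation}
This function is strongly convex and is minimized at the origin. We show that, from every point where $\grad F$ exists and for all parameters, every Armijo-Wolfe run converges to some other point. The proof rests on a local lower bound for maxima of smooth functions with distinct nonzero active gradients. If $c_1$ exceeds a number $\theta$ computed from these gradients, then after one Wolfe step near the minimizer, all later steps together can reduce the distance to it by only a bounded factor. For $F$ we have $\theta=0$.

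We follow \cite{AO20} in making differentiability at the new point part of the Wolfe condition. Thus a step landing exactly on the minimizer of $F$ would be rejected. Our lower bounds show that the failure goes beyond this convention: Theorem~\ref{lower} allows the last point to be a kink, and Theorem~\ref{bracket} covers rejected trial points.

Section~\ref{sec:any} proves the lower bound and derives the examples. Section~\ref{sec:bracket} treats the bracketing line search. Section~\ref{sec:exist} constructs convergent runs, which limit how far the examples can be improved. Section~\ref{sec:mono} explains the connection with polytopes that can rest on only one facet, and Section~\ref{sec:concl} concludes.

\section{Failure Results Independent of a Specific Line Search}\label{sec:any}

The gradient method sets $x_{k+1}=x_k-t_kg_k$, where $g_k=\grad f(x_k)$ and $t_k>0$. Given $0<c_1<c_2<1$, the Armijo and Wolfe conditions at iteration $k$ are
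\begin{align*}
A(t):\quad & f(x_k-tg_k)\le f(x_k)-c_1t\|g_k\|^2,\\
W(t):\quad & \grad f(x_k-tg_k)\text{ exists and }\grad f(x_k-tg_k)^Tg_k\le c_2\|g_k\|^2 .
\end{align*}
An \emph{Armijo sequence} is a finite or infinite sequence of such iterates whose steps satisfy $A(t_k)$. The gradient need not exist at the last term of a finite one. An \emph{Armijo-Wolfe sequence} is an infinite Armijo sequence whose steps also satisfy $W(t_k)$.

\begin{assumption}\label{ass}
Near a point $x^*$ we have $f=\max_{1\le i\le m}f_i$, where $m\ge2$, each $f_i$ is $C^1$, and $f_i(x^*)=f(x^*)$. The active gradients $a_i=\grad f_i(x^*)$ are distinct and nonzero, and are numbered so that $\|a_1\|\ge\dots\ge\|a_m\|$.
\end{assumption}

Convexity is not assumed. In local arguments we translate so that $x^*=0$ and $f(x^*)=0$, and we write
\[
h(y)=\max_i a_i^Ty,\qquad L=\|a_1\|+1 .
\]
If $f$ is differentiable at $x$ and $f_i(x)=f(x)$, then $\grad f(x)=\grad f_i(x)$, because $f-f_i$ has a local minimum at $x$. We let $i_k$ denote an index active at $x_k$.

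For $p$ in the unit simplex $\Delta_i\subset\R^i$, put
\[
y(p)=\sum_{l\le i}p_la_l,\qquad q(p)=\sum_{l\le i}p_l\|a_l\|^2 ,
\]
and let $P_i=\{p\in\Delta_i: a_i^Ty(p)=h(y(p))\}$. Define
\begin{equation}\label{theta}
\theta=\max_{2\le i\le m}\ \max_{p\in P_i}\ \frac{a_i^Ty(p)}{q(p)},
\end{equation}
with $\theta=0$ if $P_2,\dots,P_m$ are all empty. Each inner problem is a linear-fractional program.

\begin{lemma}\label{range}
Under Assumption~\ref{ass}, $0\le\theta\le1$, and $\theta=1$ if and only if $h(a_i)=\|a_i\|^2$ for some $i\ge2$.
\end{lemma}
\begin{proof}
We have $h(y(p))\ge\sum_lp_la_l^Ty(p)=\|y(p)\|^2$, so $\theta\ge0$. For $l<i$,
\begin{equation}\label{longer}
2a_i^Ta_l<\|a_i\|^2+\|a_l\|^2\le2\|a_l\|^2 .
\end{equation}
Hence $a_i^Ty(p)\le q(p)$, with equality exactly when $p_i=1$. This $p$ belongs to $P_i$ exactly when $h(a_i)=\|a_i\|^2$.
\end{proof}

As in \cite{AO20}, we will sum the Armijo inequalities. We do so over a stretch of iterations that begins on the piece whose active gradient is the shortest of those used in the stretch.

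\begin{lemma}\label{segment}
Suppose Assumption~\ref{ass} holds and $c_1>\theta$. There are a ball $B$ centered at $x^*$ and a number $\omega>0$ with the following property. If $x_k,\dots,x_N$, with $k<N$, is an Armijo sequence in $B$ such that $i_k\ge2$ and $i_j\le i_k$ for $k\le j<N$, then
\[
\|x_N-x^*\|>\omega\sum_{j=k}^{N-1}t_j .
\]
\end{lemma}
\begin{proof}
For $i\ge2$, the continuous function
\begin{equation}\label{Phi}
\Phi_i(p)=\max\{h(y(p)),\,c_1q(p)\}-a_i^Ty(p)
\end{equation}
is positive on $\Delta_i$: use the first term if $p\notin P_i$, and the second if $p\in P_i$. So all these functions are bounded below by some $\eta>0$. Choose $\omega\in(0,1/2]$ with $6L\omega<\eta$, and choose $B$ so that $\|\grad f_l-a_l\|\le\omega$ on $B$ for all $l$. On $B$, the function $f$ is then $L$-Lipschitz, and $|f_l(x)-a_l^Tx|\le\omega\|x\|$.

Let $i=i_k$ and $T=\sum_{j=k}^{N-1}t_j$. Let $p_l$ be the fraction of $T$ contributed by the steps with $i_j=l$, so that $p\in\Delta_i$, and write $y=y(p)$. Suppose that $\|x_N\|\le\omega T$. Since $x_k=x_N+\sum_jt_jg_j$, we have $\|x_k-Ty\|\le2\omega T$ and $\|x_k\|\le LT$. Therefore
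\[
|f_l(x_k)-Ta_l^Ty|\le3L\omega T\qquad(1\le l\le m).
\]
As $f_i$ is active at $x_k$, this gives $h(y)-a_i^Ty\le6L\omega$. Next, $\|g_j\|^2\ge\|a_{i_j}\|^2-2L\omega$, so the Armijo conditions give
\[
c_1T\big(q(p)-2L\omega\big)\le f(x_k)-f(x_N)\le Ta_i^Ty+4L\omega T .
\]
Thus $\Phi_i(p)\le6L\omega<\eta$, a contradiction.
\end{proof}

\begin{theorem}\label{lower}
Suppose Assumption~\ref{ass} holds and $\theta<c_1<c_2<1$. There are a ball $B$ centered at $x^*$ and $\gamma\in(0,1]$ such that every Armijo sequence $x_0,\dots,x_N$ in $B$, $N\ge1$, whose first step satisfies the Wolfe condition obeys
\begin{equation}\label{lb}
\|x_N-x^*\|\ge\gamma\,\|x_1-x^*\| .
\end{equation}
In particular, no Armijo-Wolfe sequence converges to $x^*$.
\end{theorem}
\begin{proof}
Take $B$ and $\omega$ from Lemma~\ref{segment}. Since $a_1\ne0$ and $c_2<1$, we may shrink $B$ so that
\[
\grad f_1(x')^T\grad f_1(x)>c_2\|\grad f_1(x)\|^2\qquad(x,x'\in B).
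\]
The case $N=1$ is trivial, so let $N\ge2$. The Wolfe condition excludes $i_0=i_1=1$, so $i_k\ge2$ for some $k\in\{0,1\}$.

Let $k'$ be the first $j>k$ such that $j=N$ or $i_j>i_k$. Lemma~\ref{segment} applies to $x_k,\dots,x_{k'}$, so for $k\le j\le k'$,
\[
\|x_j\|\le\|x_{k'}\|+L\sum_{l=k}^{k'-1}t_l\le(1+L/\omega)\|x_{k'}\| .
\]
If $k'<N$, repeat the argument from $k'$. The initial active index increases at each repetition, so we reach $N$ after at most $m-1$ stretches. This proves \eqref{lb} with $\gamma=(1+L/\omega)^{1-m}$.

An Armijo-Wolfe sequence converging to $x^*$ would have a tail in $B$. None of its terms equals $x^*$, where $f$ is not differentiable, so this tail would contradict \eqref{lb}.
\end{proof}

\begin{corollary}\label{global}
Let $f$ be a maximum of finitely many convex $C^1$ functions on $\R^n$, with bounded level sets. Suppose that at each minimizer the active pieces satisfy Assumption~\ref{ass} with $\theta<c_1$. Then every Armijo-Wolfe sequence converges to a non-optimal point.
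\end{corollary}
\begin{proof}
On the compact set $\{x:f_i(x)=f(x)\le f(x_0)\}$, the gradient $\grad f_i$ does not vanish, since a zero would be a minimizer of $f$ with a zero active gradient. Hence $\|g_k\|\ge\delta$ for some $\delta>0$, and the Armijo conditions give
\[
\sum_k\|x_{k+1}-x_k\|\le\frac{f(x_0)-\min f}{c_1\delta}.
\]
So the sequence converges, and by Theorem~\ref{lower} its limit is not a minimizer.
\end{proof}

We now turn to the function $F$ in \eqref{Fdef}. Omitting trailing zeros, its active gradients at the origin and their Gram matrix are
\begin{equation}\label{gram}
\begin{aligned}a_1&=(2,-7),&a_2&=(-2,-2),\\ a_3&=(1,0),&a_4&=(-1,0),\end{aligned}
\qquad
[a_i^Ta_l]=\begin{bmatrix}53&10&2&-2\\10&8&-2&2\\2&-2&1&-1\\-2&2&-1&1\end{bmatrix}.
\end{equation}
Here $F=h+\frac12\|\cdot\|^2$ with $h\ge0$, and $F$ is differentiable exactly where a single piece is active. A step $t$ from a point $x$ on piece $i$ leads to
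\begin{equation}\label{step}
(1-t)x-ta_i .
\end{equation}
Considering the two signs of $u$ separately, we also see that
\begin{equation}\label{half}
h(x)\ge2|u|+2|v|\qquad\text{whenever }v\le0 .
\end{equation}

\begin{theorem}\label{main}
Let $n\ge2$ and $0<c_1<c_2<1$. Steps satisfying the Armijo and Wolfe conditions exist at every point where $F$ is differentiable, and every Armijo-Wolfe sequence for $F$ converges to a non-optimal point.
\end{theorem}
\begin{proof}
The line \eqref{step} passes through $-a_i$. The entries in each row of the Gram matrix are distinct, so this line lies in none of the hyperplanes $(a_j-a_l)^Tx=0$, $j\ne l$. It therefore contains only finitely many points where $F$ is not differentiable. Let $\phi(t)$ be the restriction of $F$ to the line. By convexity and coercivity, the Armijo steps form an interval $(0,t_A]$. The left derivative of $\phi$ at $t_A$ is at least $c_1\phi'(0)>c_2\phi'(0)$. Hence all $t<t_A$ close enough to $t_A$ satisfy both conditions.

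By Corollary~\ref{global}, it remains to show that $\theta=0$. Since $(a_1-a_2)^Ta_1=43$ and $(a_1-a_2)^Ta_2=2$ are both positive, $P_2$ is empty. Now let $p\in P_i$ with $i=3$ or $4$, and write $y(p)=(u,v)$. Then $v\le0$ and $h(y(p))=a_i^Ty(p)\le|u|$. By \eqref{half}, $y(p)=0$, so the ratio in \eqref{theta} is zero.
\end{proof}

Our second example gives up uniformity in $c_1$ in return for stability with respect to the function. Its geometric origin is described in Section~\ref{sec:mono}.

\begin{theorem}\label{stable}
Let $n\ge3$ and $c\in(0,1)$. There are $a_1,\dots,a_4\in\R^n$ and $\delta>0$ such that the following hold whenever $c\le c_1<c_2<1$.

(1) Let $f_1,\dots,f_4$ be convex $C^1$ functions on $\R^n$ such that, on the unit ball, $f_i$ differs from $a_i^Tx+\frac12\|x\|^2$ by at most $\delta$ in value and in gradient. Then $f=\max_if_i$ has a minimizer, but every Armijo-Wolfe sequence for $f$ converges to a non-optimal point.

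(2) If $n=3$, then $h(x)=\max_ia_i^Tx$ is positive for $x\neq0$, and there is $\gamma>0$ such that every Armijo-Wolfe sequence for $h$ satisfies $h(x_k)\ge\gamma h(x_1)$ for all $k$.
\end{theorem}
\begin{proof}
Omitting trailing zeros, let
\begin{equation}\label{bdef}
b_1=(5,-2,1),\quad b_2=(1,2,0),\quad b_3=(-1,2,0),\quad b_4=(-5,-2,-1).
\end{equation}
These vectors span $\R^3$ and sum to zero, so any three are linearly independent. Also $b_{i-1}^Tb_i>0$ for $i=2,3,4$. Put $a_i=\epsilon^{i-1}b_i$ with $0<\epsilon\le c/6$. Then $h\ge0$, and $\|a_i\|\le3\epsilon\|a_l\|$ for $l<i$.

We claim that $\theta<c$ for small $\epsilon$. Suppose that $i\ge2$, $p\in P_i$ and $a_i^Ty(p)\ge cq(p)$. With $s=\sum_{l<i}p_l\|a_l\|$, we have
\[
\frac{c\,s\|a_i\|}{3\epsilon}\le cq(p)\le\|a_i\|\big(s+p_i\|a_i\|\big),
\]
so $s\le(6\epsilon/c)\,p_i\|a_i\|$. Thus $p_i>0$ and $y(p)=p_i\epsilon^{i-1}(b_i+O(\epsilon/c))$, with an absolute implied constant. For small $\epsilon$,
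\[
(a_{i-1}-a_i)^Ty(p)=p_i\epsilon^{2i-3}\big(b_{i-1}^Tb_i+O(\epsilon/c)\big)>0,
\]
contradicting $p\in P_i$. Fix such an $\epsilon$. The inequality $\theta<c$ persists under small changes of the $a_i$, since it is equivalent to positivity of the functions \eqref{Phi}, with $c$ in place of $c_1$, on compact simplices.

For (1), take $\delta\le1/9$. On the sphere $\|x\|=3\sqrt\delta$ we have $f(x)\ge\frac12\|x\|^2-\delta>\delta\ge f(0)$. By convexity, $f$ has bounded level sets and every minimizer $x^*$ lies inside this sphere. Hence $\grad f_i(x^*)=a_i+O(\sqrt\delta)$. For small $\delta$, any three of these gradients are linearly independent. Since zero is a convex combination of the active ones, all four pieces are active. For small $\delta$ they satisfy Assumption~\ref{ass} with $\theta<c$, and Corollary~\ref{global} applies.

For (2), the $a_i$ positively span $\R^3$, so $h$ lies between two positive multiples of the norm. Multiplying all iterates and all steps by one positive number preserves both line search conditions for $h$. So any finite initial part of the sequence can be scaled into the ball of Theorem~\ref{lower}, and \eqref{lb} gives the result.
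\end{proof}

The failure on $F$ also persists under the nonmonotone rule of \cite{GLL86}. The proof is independent of Theorem~\ref{lower}, and shows the mechanism directly.

\begin{theorem}\label{nonmono}
Let $M\ge1$ be an integer, and let $R_k$ be the largest $F(x_j)$ with $\max(0,k-M+1)\le j\le k$. Every infinite sequence of gradient steps for $F$ satisfying $W(t_k)$ and
$F(x_{k+1})\le R_k-c_1t_k\|g_k\|^2$
converges to a non-optimal point.
\end{theorem}
\begin{proof}
The $R_k$ are nonincreasing, so the iterates lie in an open ball, on which $F$ has some Lipschitz constant $\Lambda$. Also $\|g_k\|=\|a_{i_k}+x_k\|\ge1$, because $a_{i_k}^Tx_k\ge0$. Fix $k$ and put $D_j=R_k-F(x_j)$. For $j\ge k$ we have both $D_{j+1}\ge c_1t_j$ and $D_{j+1}\ge D_j-\Lambda^2t_j$. So $D_{j+1}\ge\rho D_j$, where $\rho=c_1/(c_1+\Lambda^2)$. It follows that $R_k-R_{k+M}\ge c_1\rho^{M-1}t_k$. Hence $\sum t_k<\infty$ and the iterates converge.

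Suppose the limit is zero. After discarding finitely many terms, all $t_j\le1/2$, and $\prod_j(1-t_j)>0$. If a vector $e$ satisfies $e^Ta_{i_j}\le0$ for all $j$, then \eqref{step} gives $e^Tx_{j+1}\ge(1-t_j)e^Tx_j$. As $x_j\to0$, this forces $e^Tx_j\le0$ for all $j$. Taking $e$ to be the second coordinate vector and using \eqref{half}, we find that $i_j\in\{1,2\}$ for all $j$. We may then take $e=a_2-a_1$, which gives $i_j=1$ for all $j$. Thus $g_j\to a_1$, and the Wolfe condition eventually fails, a contradiction.
\end{proof}

\section{Additional Results for the Bracketing Line Search}\label{sec:bracket}

The bound \eqref{lb} cannot hold with $x_0$ in place of $x_1$. If $x_0$ is a small positive multiple of $a_1$, the search ray for $F$ passes through the minimizer, and a line search may stop just beyond it. We now show that the standard bracketing search, with $c_1\le0.24$, never benefits from this.

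The search is that of \cite{LO13} and \cite[Algorithm~1]{AO20}. It begins with $\alpha=0$, $\beta=\infty$ and $t=1$. If $A(t)$ fails, it sets $\beta=t$. If $A(t)$ holds but $W(t)$ fails, it sets $\alpha=t$. If both hold, it accepts $t$. After a rejection, the next trial step is $(\alpha+\beta)/2$ when $\beta$ is finite, and $2\alpha$ otherwise.

\begin{assumption}\label{ass2}
The gradient method is applied to $F$ from a point of differentiability, using the bracketing line search with $0<c_1\le0.24$ and $c_1<c_2<1$.
\end{assumption}

Write $\nu(x)=\min(1,\|x\|)$.

\begin{lemma}\label{trial}
There is $\epsilon\in(0,1)$ such that, under Assumption~\ref{ass2}, every trial point $x'$ of a line search from an iterate $x$ satisfies $\nu(x')\ge\epsilon\,\nu(x)$.
\end{lemma}
\begin{proof}
Let piece $i$ be active at $x$, so $x'=(1-t)x-ta_i$.

Suppose first that $i\ge2$. The closed cone $\{z:a_i^Tz=h(z)\}$ contains neither $a_i$, by \eqref{gram}, nor $-a_i$, since $h\ge0$. So the angle between the lines $\R x$ and $\R a_i$ is at least a fixed $\psi>0$, and
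\[
\|x'\|\ge\sin\psi\,\max\big(|1-t|\,\|x\|,\ t\|a_i\|\big)\ge\tfrac12\sin\psi\;\nu(x).
\]
If $i=1$ and $t\ge1$, then $a_1^Tx'\le-\|a_1\|^2$, so $\|x'\|\ge1$.

Finally, let $i=1$ and $t<1$. Such a step is tried only when the current upper bound satisfies $\beta\le\hat t:=\min(1,2t)$. Since $A(\beta)$ fails, convexity shows that $A(\hat t)$ fails too. Put
\[
g=x+a_1,\quad \hat x=x-\hat tg,\quad b=x'+a_1,\quad s=\frac t{1-t},\quad r=\min(1,s).
\]
Then $b=(1-t)g$, and so
\[
x=x'+sb,\qquad \hat x=x'-rb,\qquad \hat t\,\|g\|^2=(s+r)(1+s)\|b\|^2 .
\]
Suppose that $\|x'\|<\epsilon\,\nu(x)$, with $\epsilon\le1/2$. Then $\|x'\|<\epsilon$ and $\|x'\|\le2\epsilon s\|b\|$, so $\|x'\|=O(\epsilon r)$. Here and below the implied constants are absolute. Hence $x=s(a_1+O(\epsilon))$ and $\hat x=-r(a_1+O(\epsilon))$. As $h(a_1)=\|a_1\|^2=53$ and $h(-a_1)=2$,
\[
\frac{F(x)-F(\hat x)}{\hat t\,\|g\|^2}
=\frac{53s-2r+\frac{53}2(s^2-r^2)}{53(s+r)(1+s)}+O(\epsilon).
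\]
The fraction on the right equals
\[
\frac{51}{106(1+s)}\quad\text{if }s\le1,\qquad\qquad \frac12-\frac{55}{53(1+s)^2}\quad\text{if }s\ge1 .
\]
In both cases it is at least $51/212>0.24$. So $A(\hat t)$ holds if $\epsilon$ is small enough, a contradiction.
\end{proof}

\begin{theorem}\label{bracket}
Under Assumption~\ref{ass2}, there is $\gamma>0$, independent of $x_0$, such that every point $x$ at which the method evaluates $F$ satisfies
\[
\|x\|\ge\gamma\min(1,\|x_0\|).
\]
\end{theorem}
\begin{proof}
Let $B$ and $\gamma_1$ be the ball and constant of Theorem~\ref{lower}. Choose a sublevel set $S\subset B$ of $F$ that contains a ball of radius $r\in(0,1]$ about the origin. Iterates outside $S$ satisfy $\nu\ge r\ge r\nu(x_0)$. If $x_k$ is the first iterate in $S$, Lemma~\ref{trial} gives $\nu(x_k)\ge\epsilon r\nu(x_0)$ and $\nu(x_{k+1})\ge\epsilon^2r\nu(x_0)$. All later iterates stay in $S$, so by Theorem~\ref{lower} they satisfy $\nu\ge\gamma_1\epsilon^2r\nu(x_0)$. One more application of Lemma~\ref{trial} covers all trial points, whether or not their line search terminates. We may take $\gamma=\gamma_1\epsilon^3r$.
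\end{proof}

So there is a fixed ball around the minimizer that is never sampled by any such run starting outside the unit ball.

\section{Existence of Convergent Sequences}\label{sec:exist}

Throughout this section Assumption~\ref{ass} holds, with $x^*=0$ and $f(x^*)=0$. We construct convergent sequences for the linearization $h$ and transfer them to $f$.

\begin{lemma}\label{transfer}
Let indices $i_k$ and summable steps $t_k>0$ be given, and put $T_k=\sum_{j\ge k}t_j$ and $y_k=\sum_{j\ge k}t_ja_{i_j}$. Suppose that for some $\eta>0$ and all large $k$,
\[
t_k\ge\eta T_k,\qquad (a_{i_k}-a_l)^Ty_k\ge\eta T_k\quad(l\ne i_k).
\]
Then there are points $x_k\to0$ such that, for all large $k$, the gradient $g_k=\grad f(x_k)$ exists, $x_{k+1}=x_k-t_kg_k$, and
\[
g_k=a_{i_k}+o(1),\qquad f(x_k)-f(x_{k+1})=h(y_k)-h(y_{k+1})+o(t_k).
\]
\end{lemma}
\begin{proof}
Take $k_0$ so large that $\|\grad f_l(x)\|\le L$ for all $l$ when $\|x\|\le LT_{k_0}$. The sequences $(x_k)_{k\ge k_0}$ with $\|x_k\|\le LT_k$ form a convex set, which is compact in the supremum norm because $T_k\to0$. The map
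\[
(x_k)_k\longmapsto\Big(\sum_{j\ge k}t_j\grad f_{i_j}(x_j)\Big)_k
\]
is continuous and sends this set into itself. By Schauder's theorem it has a fixed point. The fixed point satisfies $x_{k+1}=x_k-t_k\grad f_{i_k}(x_k)$ and $x_k=y_k+o(T_k)$. Hence $f_l(x_k)=a_l^Ty_k+o(T_k)$ for all $l$, so only $f_{i_k}$ is active at $x_k$ for large $k$. The conclusions follow, using $T_k\le t_k/\eta$.
\end{proof}

Call an index $i$ \emph{stable} if $a_l^Ta_i<\|a_i\|^2$ for all $l\ne i$. By \eqref{longer}, index $1$ is always stable.

\begin{theorem}\label{reach}
Suppose Assumption~\ref{ass} holds and $0<c_1<c_2<1$.

(1) Some infinite Armijo sequence converges to $x^*$.

(2) If $i\ne j$ are stable and $a_i^Ta_j<c_2\min(\|a_i\|^2,\|a_j\|^2)$, then some Armijo-Wolfe sequence converges to $x^*$.

(3) If $m\le3$ and $x^*$ is a local minimizer, then some Armijo-Wolfe sequence converges to $x^*$.
\end{theorem}
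\begin{proof}
Take $t_k=1/k!$. For (1) let $i_k=1$, and for (2) let $i_k$ alternate between $i$ and $j$. Then $T_k/t_k\to1$ and $y_k=t_k(a_{i_k}+o(1))$. Since $i_k$ is stable, Lemma~\ref{transfer} applies and gives
\[
f(x_k)-f(x_{k+1})=t_k\big(\|g_k\|^2+o(1)\big).
\]
So $A(t_k)$ holds for large $k$. In case (2), $g_{k+1}^Tg_k\to a_i^Ta_j$, so $W(t_k)$ also holds for large $k$. A tail of the sequence has the required properties.

For (3), we have $0\in\conv\{a_l\}$, so no $a_l$ has positive inner product with all the others. Join two indices when the corresponding inner product is positive. A graph on two or three vertices with no isolated vertex has a vertex adjacent to all the others. Hence our graph has an isolated vertex $j$, and $j$ is stable. The smallest index $i\ne j$ is also stable, by \eqref{longer} and $a_i^Ta_j\le0$. Now apply (2).
\end{proof}

Thus, under Assumption~\ref{ass}, Theorems~\ref{main} and~\ref{stable} use the fewest active pieces possible, and they become false if the Wolfe condition is dropped.

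Part (3) also explains why $n\ge3$ in Theorem~\ref{stable}. Let $f$ be a maximum of finitely many convex $C^1$ functions on $\R^2$, with a unique minimizer at which the active pieces satisfy Assumption~\ref{ass}. The vectors $s\in\R^4$ for which four given functions $f_i+s_i$ agree at some point form a $C^1$ image of $\R^3$, which has measure zero. So adding arbitrarily small constants to the pieces leaves at most three active at any point. The new minimizers are close to the old one, Assumption~\ref{ass} still holds there, and a convergent Armijo-Wolfe sequence exists.

For $F$, the origin lies on the relative boundary of $\conv\{a_i\}$. The next result shows that, barring ties, this degeneracy is necessary for failure with all values of $c_1$.

\begin{theorem}\label{nondeg}
Suppose Assumption~\ref{ass} holds, zero lies in the relative interior of $\conv\{a_i\}$, and each row of the matrix $[a_i^Ta_l]$ has distinct nonzero entries. Then there is $c>0$ such that, whenever $0<c_1\le c$ and $c_1<c_2<1$, some Armijo-Wolfe sequence converges to $x^*$.
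\end{theorem}
\begin{proof}
We work in $V=\mathrm{span}\{a_i\}$, where $h(y)\ge\mu\|y\|$ for some $\mu>0$. For $y\ne0$, let $\sigma(y)$ be the gap between the two largest of the numbers $a_l^Ty$, divided by $h(y)$. Call $y$ \emph{regular} if $\sigma(y)>0$, and then let $i(y)$ be its active index. A \emph{move} is a step $y'=y-ta_{i(y)}$, $t>0$, between regular points, such that
\[
h(y')<h(y),\qquad a_{i(y')}^Ta_{i(y)}<0 .
\]

\emph{Step 1: the available moves.} For regular $y$, the function $\phi(t)=h(y-ta_{i(y)})$ is convex and piecewise linear. It first decreases, and returns to $\phi(0)$ at some $t=\ell(y)>0$. By hypothesis there is $\kappa>0$, independent of $y$, such that the slopes $-a_l^Ta_{i(y)}$ have absolute values in $[\kappa,L^2]$ and differ pairwise by at least $\kappa$. So $\phi$ increases on a final part of $[0,\ell(y)]$ of length at least $\kappa\ell(y)/(\kappa+L^2)$. This part consists of at most $m$ linear pieces, and every interior point of a piece gives a move. The midpoint of the longest piece gives a move with
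\begin{equation}\label{margin}
\sigma(y')>\kappa'\,\frac{\ell(y)}{h(y)},\qquad \kappa'=\frac{\kappa^2}{2m(\kappa+L^2)} .
\end{equation}

\emph{Step 2: from any regular $y_0$, finitely many moves lead to a point with $\ell\ge h/L^2$.} Suppose not. Make infinitely many moves, taking $t_k$ so close to $\ell(y_k)$ that
\begin{equation}\label{slow}
h(y_k)-h(y_{k+1})\le\min\big(\mu^2t_k/2,\ 2^{-k-2}h(y_0)\big).
\end{equation}
Then $h(y_k)\ge h(y_0)/2$. Since $t_k<h(y_k)/L^2$,
\[
\|y_{k+1}\|^2\le\|y_k\|^2-2t_kh(y_k)+L^2t_k^2\le\|y_k\|^2-t_kh(y_k).
\]
Hence $\sum t_k<\infty$ and $y_k\to z\ne0$. For large $k$ we can write $y_k=z+T_kw$, where $T_k=\sum_{j\ge k}t_j$ and $w$ is a convex combination of gradients active at $z$. From $w^Tz=h(z)\ge\mu\|z\|$ we get $\|w\|\ge\mu$, and therefore
\[
h(y_k)\ge w^Ty_k\ge h(z)+\mu^2T_k .
\]
But summing \eqref{slow} gives $h(y_k)-h(z)\le\mu^2T_k/2$, a contradiction.

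\emph{Step 3: uniform bounds.} Let $\sigma_0=\kappa'/L^2$. By Step~2 and \eqref{margin}, from every regular point some nonempty finite chain of moves ends at a point with $\sigma>\sigma_0$. All the inequalities involved are strict, so the same steps and indices work for nearby starting points. The nonempty compact set $\{y\in V:h(y)=1,\ \sigma(y)\ge\sigma_0\}$ is therefore covered by finitely many compact neighborhoods, on each of which one chain works. Rescaling and concatenating these chains gives an infinite sequence of moves such that, for some $\eta\in(0,1)$,
\[
\sigma(y_k)\ge\eta,\qquad \eta\le\frac{t_k}{h(y_k)}\le\frac1\eta,\qquad h(y_{k+1})\le(1-\eta)h(y_k).
\]
Then $y_k\to0$ and $T_k\le h(y_k)/\eta^2$, so Lemma~\ref{transfer} applies with $\eta^3$ in place of $\eta$. Since $h(y_k)-h(y_{k+1})\ge\eta^2t_k$, the resulting sequence eventually satisfies the Armijo condition for $c_1\le\eta^2/(2L^2)$. It eventually satisfies the Wolfe condition too, because $g_{k+1}^Tg_k<0$ for large $k$.
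\end{proof}

\section{Relationship with Monostable Polytopes}\label{sec:mono}

Combining the two directions gives an exact criterion for parameters close to one.

\begin{corollary}\label{char}
Suppose Assumption~\ref{ass} holds and $a_l^Ta_i\ne\|a_i\|^2$ whenever $l\ne i$. The following are equivalent.

(1) There is $c\in[0,1)$ such that no Armijo-Wolfe sequence with $c<c_1<c_2<1$ converges to $x^*$.

(2) Exactly one index is stable.
\end{corollary}
\begin{proof}
In the absence of ties, $i$ is stable if and only if $h(a_i)=\|a_i\|^2$. So (2) gives $\theta<1$ by Lemma~\ref{range}, and (1) follows from Theorem~\ref{lower}. If (2) fails, there are two stable indices $i$ and $j$, and $a_i^Ta_j<\min(\|a_i\|^2,\|a_j\|^2)$. Theorem~\ref{reach}(2) then applies for all $c_2$ close to one and all $c_1<c_2$, so (1) fails.
\end{proof}

Suppose that $x^*$ is a sharp minimizer, meaning that zero is interior to $\conv\{a_i\}$. Then $Q=\{y:h(y)\le1\}$ is a polytope. The perpendicular from the origin meets the hyperplane $a_i^Ty=1$ at $a_i/\|a_i\|^2$, and $i$ is stable exactly when this point lies in the relative interior of a facet of $Q$. If $Q$ is regarded as a solid with its center of mass at the origin, this says that $Q$ can rest on that facet. Condition (2) thus says that $Q$ is \emph{monostable}.

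The study of such bodies goes back to Conway and Guy \cite{CG66}. No triangle can be weighted so as to be monostable, but some tetrahedra can. These are the ones with a path of three edges having obtuse dihedral angles \cite{ADDR}; see also \cite{ADD25}. The chain of acute angles between the normals \eqref{bdef} is this known configuration, and the proof of Theorem~\ref{reach}(3) reflects the fact about triangles. What we add is the connection with line searches, including the observation that widely separated lengths of the normals make $\theta$ arbitrarily small.

\section{Concluding Remarks}\label{sec:concl}

Asl and Overton \cite{AO20} asked whether the Armijo parameter should be chosen small on nonsmooth problems, and they suggested that the Wolfe condition may be useful there. On $F$, no positive value of $c_1$ allows convergence to the minimizer. Moreover, it is the Wolfe condition that eliminates the last convergent sequences. Near the minimizer, a convergent Armijo sequence must stay on the piece with the longest gradient, while the Wolfe condition forces it to leave.

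The contrast with full BFGS is sharp. The function $F$ is the sum of a smooth convex function and a positively homogeneous convex function centered at the minimizer. So, by \cite[Theorem~4]{XIE26}, every infinite Armijo-Wolfe run of BFGS on $F$ converges to the minimizer, whereas no such run of the gradient method does.

One question remains. When $0<\theta<1$, we have proved that $c_1>\theta$ makes $x^*$ unreachable, but we do not claim that $\theta$ is the exact threshold. It would be interesting to compute that threshold from the active gradients.

\end{document}
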